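\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\numberwithin{equation}{section}

\begin{document}

\title{Complier and Intention-to-Treat Expected Shortfall Regressions: Compatibility, Identification and Plane Quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies with noncompliance often report an intention-to-treat regression next to a regression for compliers. We ask when both can be correctly specified in the complier expected shortfall treatment effect (CRESTE) model of Wei, Tan and He, imposed at all levels. To answer, we classify the pairs of CRESTE models that can generate the same intention-to-treat distributions, assuming only finite means and covariates that range over an open set. Either the two models have proportional coefficient distributions after a common part of the two arms is cancelled, or they belong to an explicit family built from plane quartic curves. This family includes a model based on Student's $t_2$ law, and all its members have infinite variance. Two consequences follow. For outcomes bounded below, and under an overlap condition, both regressions can be linear only if the covariates act as a location shift wherever the treatment has an effect. Among heteroscedastic models with finite variance, the compliance rate and the CRESTE are identified without data on treatment receipt, and we give a formula for them.
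\end{abstract}

\section{Introduction}

A study with a randomized offer and imperfect take-up is usually analysed twice. The intention-to-treat (ITT) analysis regresses the outcome on the offer and the covariates. The instrumental variable analysis regresses it on the treatment and the covariates among compliers \citep{AIR96}. For means, the two are easily reconciled. If the compliance rate is constant and the mean outcomes of compliers and non-compliers are linear, then both regressions are linear, and the ratio of their treatment coefficients is the compliance rate. By the same algebra, the ITT regression cannot distinguish a large effect on few compliers from a small effect on many.

Complier models are also available for the tails of the outcome. \citet{AAI02} introduced a linear model for complier quantiles. Building on joint quantile and expected shortfall regression \citep{DB19}, \citet{CY21} and \citet{WTH23} studied the complier expected shortfall treatment effect, which the latter call CRESTE. Their models let the covariate slopes change with the level and leave the non-compliers unspecified.

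In this article we ask whether two different CRESTE models can produce the same ITT distributions. This contains two practical questions. A linear ITT expected shortfall regression is itself a CRESTE model, with everyone a complier, so we are asking whether the two analyses can be correct together. We are also asking whether records of treatment receipt are needed to recover the CRESTE.

Theorem~\ref{t:class} gives a complete classification when the model holds at all levels. It requires no densities, no smoothness, and no moments beyond the first. Apart from cancellation of coefficient distributions, the only coincidences form a finite-dimensional family, indexed by real plane quartics with a reflection symmetry, in which the outcome densities decay like $|y|^{-3}$. Once the slopes vary with the level, both facts about means are therefore typically reversed. The two regressions are incompatible (Theorem~\ref{t:itt}), also when they are imposed only in the lower tail with a constant compliance rate (Theorem~\ref{t:band}). The ITT distributions determine the compliance rate and the CRESTE (Theorems~\ref{t:id} and~\ref{t:formula}). A finite variance excludes the quartic family, whereas finite moments of all smaller orders do not.

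We know of no earlier study of this compatibility question, but three lines of work are close. First, \citet{Ura18} gave sharp bounds on the complier mean effect when the treatment is mismeasured or unobserved, by bounding the compliance rate from below by a total variation distance; see also \citet{ABK21}. \citet{Yanagi19} obtained point identification from a measured treatment and an auxiliary variable, and \citet{Ura21} showed that the ITT quantile effect is attenuated in the instrumental variable quantile model. Theorem~\ref{t:formula} supplies the term that turns the total variation bound into an equality under the CRESTE model. Identification through heteroscedasticity, or through covariate variation in a mixture, has precedents in \citet{Lewbel12}, \citet{HY12} and \citet{KL18}.

Second, a linear quantile model is a random coefficient model. With bounded regressors, a coefficient law is identified under compact support, moment determinacy or quasi-analyticity \citep{BM94,Masten18,GG21}. For bounded outcomes, these results give alternative (a) of Theorem~\ref{t:class} once the ratio of compliance rates is known to be constant. They do not give the threshold at two moments or describe the exceptions.

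Third, quartics enter through the converse of Abel's theorem, which goes back to Lie's work on double translation surfaces \citep{Griffiths76,Wood84,HP99}. \citet{Kisunko09} treats the real smooth case by a method of moments. Our Lemmas~\ref{l:trace} and~\ref{l:abel} adapt this classical argument to measures on Lipschitz graphs. The link with expected shortfall, the determination of the quartics that yield complier models, and the statistical conclusions are the contributions of this article.

\section{Preliminaries on Noncompliance and Expected Shortfall Regression}

\subsection{Complier and Intention-to-Treat Distributions}

Let $V$ be a binary instrument, $D_v$ the binary treatment taken when $V=v$, and $Y_d$ the outcome under treatment $d$. The realized treatment and outcome are $D=D_V$ and $Y=Y_D$. The covariate vector $X$, written without an intercept, ranges over a nonempty open set $\cX\subset\R^k$, which may be arbitrarily small. Discrete covariates can be handled by conditioning on them. We fix versions of all conditional laws, and identities in $x$ are meant for every $x\in\cX$. A measure and its distribution function share one symbol.

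We make the usual assumptions: $V$ is independent of $(Y_0,Y_1,D_0,D_1)$ given $X$, $0<\Pr(V=1|X)<1$, $D_1\ge D_0$, and the compliance rate $p(x)=\Pr(D_1>D_0|X=x)$ is positive. Define
\begin{align*}
F_d(y|x)&=\Pr(Y_d\le y\,|\,X=x,D_1>D_0),\\
R_v(y|x)&=\Pr(Y\le y\,|\,X=x,V=v),\\
N(y|x)&=\Pr(Y\le y,\,D_1=D_0\,|\,X=x).
\end{align*}
We call $R_0$ and $R_1$ the ITT distributions. The instrument does not change the outcomes of non-compliers, so \citep{IR97}
\begin{equation}\label{e:mix}
R_d(\cdot|x)=p(x)F_d(\cdot|x)+N(\cdot|x),\qquad d=0,1.
\end{equation}

\subsection{The CRESTE Model and Its Coefficient Measures}

For a law $G$ with finite mean, let $Q_\alpha(G)=\inf\{y:G(y)\ge\alpha\}$, and let $S_\alpha(G)=\alpha^{-1}\int_0^\alpha Q_u(G)\,du$ be the expected shortfall. The specification of \citet{WTH23} at level $\alpha$ is
\begin{align}
S_\alpha\{F_d(\cdot|x)\}&=\gamma_0(\alpha)+d\gamma_1(\alpha)+x^\top\gamma_X(\alpha),\label{e:es}\\
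Q_\alpha\{F_d(\cdot|x)\}&=\beta_0(\alpha)+d\beta_1(\alpha)+x^\top\beta_X(\alpha),\label{e:q}
\end{align}
and $\gamma_1(\alpha)$ is the CRESTE. The left derivative of $\alpha S_\alpha$ is $Q_\alpha$, so \eqref{e:es} on an open interval of levels implies \eqref{e:q} there. On $(0,1)$ the two are equivalent.

A \emph{CRESTE model} will mean a pair $(F_0,F_1)$ of conditional laws with finite means that satisfies \eqref{e:es} for all $\alpha\in(0,1)$. It is \emph{non-null} if $\gamma_1\not\equiv0$. Its coefficient curves are
\[
\theta_d(u)=\bigl(\beta_0(u)+d\beta_1(u),\,\beta_X(u)\bigr)\in\R^{1+k},\qquad d=0,1.
\]
Its \emph{coefficient measures} $\mu_d$ are the laws of $\theta_d(U)$, with $U$ uniform on $(0,1)$. Thus $F_d(\cdot|x)$ is the image of $\mu_d$ under $(a,b)\mapsto a+x^\top b$. Objects belonging to a second model carry a tilde.

\section{Models with the Same Intention-to-Treat Distributions}

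\subsection{Representations}

A \emph{representation} of $(R_0,R_1)$ is a triple $(p,F_0,F_1)$ such that $0<p(x)\le1$, $(F_0,F_1)$ is a CRESTE model, and \eqref{e:mix} holds for some nonnegative measures $N(\cdot|x)$. Every representation arises from a valid instrument, since all non-compliers can be taken to be never takers. The representations therefore form the identified set when only $(Y,V,X)$ is observed. We say that \emph{the ITT regression is linear} if $(1,R_0,R_1)$ is a representation.

Any two representations satisfy
\begin{equation}\label{e:rel}
\tilde F_1(\cdot|x)-\tilde F_0(\cdot|x)=r(x)\{F_1(\cdot|x)-F_0(\cdot|x)\},
\end{equation}
where $r=p/\tilde p>0$. The non-compliers have dropped out of this equation, and our task is to solve it.

\subsection{Quartic Pairs}

Let $q$ and $\Delta$ be real polynomials such that $q$, $\Delta$ and $q^2-\Delta$ are positive on $\R$ and have degrees exactly $2$, $4$ and $4$. Put
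\[
A_\pm(t)=\bigl\{q(t)\pm\sqrt{\Delta(t)}\bigr\}^{1/2},\qquad
c_\pm=\int_\R\frac{dt}{A_\pm(t)\sqrt{\Delta(t)}},
\]
and let $T_\pm$ have density $1/(c_\pm A_\pm\sqrt\Delta)$. For large $|t|$, $A_\pm(t)/|t|$ is an analytic function of $1/t$ that is positive at $1/t=0$, so $A_\pm'$ is bounded. Choose $\varepsilon\in\{-1,1\}$ and affine functions $m$ and $z$, with $z$ nonconstant and $z(x)>\max_\pm\sup_t|A_\pm'(t)|$ on $\cX$. Let $F_d^\pm(\cdot|x)$ be the law of
\begin{equation}\label{e:quartic}
m(x)+z(x)T_\pm+\varepsilon(2d-1)A_\pm(T_\pm).
\end{equation}
This is an increasing bi-Lipschitz function of $T_\pm$. Its density is thus of exact order $|y|^{-3}$ in both tails, and it has a finite mean and infinite variance. Its quantiles are affine in $(d,x)$, so $F^+$ and $F^-$ are CRESTE models. We call them a \emph{quartic pair}, because their four coefficient curves are affine images of the branches of
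\[
\{a^2-q(t)\}^2=\Delta(t).
\]
Proposition~\ref{p:quartic} in Appendix~\ref{a:props} shows that $(c_+/c_-,F_0^+,F_1^+)$ is a representation of $(F_0^-,F_1^-)$. In other words, $F^+$ can describe the compliers while $F^-$ describes the ITT distributions.

\section{Classification, Compatibility and Identification}

We first solve \eqref{e:rel}.

\begin{theorem}[Classification]\label{t:class}
Let $(F_0,F_1)$ and $(\tilde F_0,\tilde F_1)$ be CRESTE models, the first non-null, and let $r(x)>0$. Then \eqref{e:rel} holds if and only if $r$ is constant and one of the following mutually exclusive statements is true.
\begin{itemize}
\item[(a)] $\tilde\mu_1-\tilde\mu_0=r(\mu_1-\mu_0)$.
\item[(b)] For some quartic pair, $(F,\tilde F,r)$ equals $(F^+,F^-,c_+/c_-)$ or $(F^-,F^+,c_-/c_+)$.
\end{itemize}
Alternative (b) is impossible if one of the four laws has finite variance at one value of $x$.
\end{theorem}

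For the compatibility question we use two conditions.
\begin{itemize}
\item[(C1)] The ITT distributions have finite means.
\item[(C2)] At some $x_0\in\cX$, the measures $F_0(\cdot|x_0)$, $F_1(\cdot|x_0)$ and $N(\cdot|x_0)$ have no atoms, their supports are intervals, and the support of $N(\cdot|x_0)$ contains the other two.
\end{itemize}
Condition (C2) says that non-compliers occur at all outcome values that compliers take. Some condition of this kind is needed, because the two regressions coincide under full compliance. In the next two theorems, tildes refer to the ITT regression.

\begin{theorem}[Compatibility at all levels]\label{t:itt}
Assume (C1)--(C2). Suppose that the compliers follow a non-null CRESTE model and that the ITT regression is linear. Then $p$ is constant, and one of the following holds.
\begin{itemize}
\item[(i)] (Location shift.) The slope $\beta_X$ is constant on every interval on which $\beta_1$ has no zero.
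\item[(ii)] (Oscillation.) We have $F_0(y|x_0)\ne F_1(y|x_0)$ for all $y\in\R$. The slope $\tilde\beta_X$ is nonconstant and takes each of its values in every neighbourhood of $0$ and of $1$.
\item[(iii)] (Quartic.) For some quartic pair, $F=F^+$, $R=F^-$ and $p=c_+/c_-$.
\end{itemize}
Each case occurs. If $F_0(\cdot|x_0)$ and $F_1(\cdot|x_0)$ have supports bounded below, then (i) holds.
\end{theorem}

The last sentence covers earnings, as well as the compact supports assumed by \citet{WTH23}. If $\beta_1$ has finitely many zeros, (i) says that $\beta_X$ does not depend on the level at all. The conclusion holds for every conditional law of the non-compliers that meets (C1)--(C2). Conversely, a complier model as in (i) has a linear ITT regression for suitable non-compliers (Proposition~\ref{p:loc}).

Expected shortfall models are often meant for part of the distribution only. The restriction persists in that setting.

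\begin{theorem}[Compatibility on a range of levels]\label{t:band}
Assume (C1)--(C2) and let $p$ be constant. Suppose that both $(F_0,F_1)$ and $(R_0,R_1)$ satisfy \eqref{e:es}, each with its own coefficients, for $\alpha$ in an open interval $I\subset(0,1)$.
\begin{itemize}
\item[(a)] Let $I=(0,\alpha_0)$ with $\alpha_0<1$, and let both complier supports at $x_0$ be bounded below. Let $y^*$ be the smallest $\alpha_0$-quantile of the four laws at $x_0$. Then $\beta_X$ is constant on every subinterval of $(0,\max_dF_d(y^*|x_0))$ on which $\beta_1$ has no zero.
\item[(b)] Suppose that $u_d=F_d(y_0|x_0)$ and $\tilde u_d=R_d(y_0|x_0)$ lie in $I$ for $d=0,1$, and that $\beta_X(u_0)\ne\beta_X(u_1)$. Then the arcs of $\theta_d$ near $u_d$ and of $\tilde\theta_d$ near $\tilde u_d$ lie on one plane algebraic curve of degree four. Near $y_0$, the four laws at $x_0$ have densities that are algebraic functions of $y$.
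\end{itemize}
\end{theorem}

Under the hypotheses of (b), for example, the complier outcomes cannot be normal or logistic.

\begin{remark}\label{r:p}
Constancy of $p$ is automatic if both models also hold for the mean and $\gamma_1(1)\ne0$, since then $\tilde\gamma_1(1)=p(x)\gamma_1(1)$. It cannot simply be dropped. For $1<x<2$, let $F_d$ be uniform on $[0,x+d]$ and let $p(x)=x(x+1)/12$. Give $N$ the density $(5-x)/12$ on $[0,1]$, and spread its remaining mass uniformly on $[1,3]$. Then $R_0(y|x)=y/2$ and $R_1(y|x)=5y/12$ on $[0,1]$. Both models hold for $\alpha<5/12$, although $\beta_1(u)=\beta_X(u)=u$.
\end{remark}

We turn to identification. Call a CRESTE model \emph{separated} if $\mu_0$ and $\mu_1$ are mutually singular. This is the form of heteroscedasticity that we need. It holds if $\beta_X$ is one-to-one and $\beta_1\ne0$ almost everywhere, because $\theta_1(u)=\theta_0(u')$ then forces $u=u'$ and $\beta_1(u)=0$.

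\begin{theorem}[Identification from the ITT distributions]\label{t:id}
Let $(p,F_0,F_1)$ be a representation of $(R_0,R_1)$, where $p$ may depend on $x$. Suppose that $(F_0,F_1)$ is separated and is not a member of a quartic pair; finite variance suffices for the latter. Then every other representation has $\tilde p>p$ and is not separated. If, at some $x_0$, $N(\cdot|x_0)$ is absolutely continuous with respect to each of $F_0(\cdot|x_0)$ and $F_1(\cdot|x_0)$, then there is no other representation.
\end{theorem}

The identification can be made explicit. Fix $x_0\in\cX$, let $x_1$ denote the first coordinate of $x$, and put $\omega(x)=\int|R_1(y|x)-R_0(y|x)|\,dy$. For $j=0,1,2,3$, define
\[
M_j(y)=(-1)^j\frac{\partial}{\partial y}\,\frac{\partial^j}{\partial x_1^j}
\left[\frac{\omega(x_0)}{\omega(x)}\int_{-\infty}^y\frac{(y-t)^j}{j!}\,(R_1-R_0)(dt|x)\right]_{x=x_0},
\]
and set
\[
H=M_1^2-M_0M_2,\qquad K=(M_1M_2-M_0M_3)^2-4H(M_2^2-M_1M_3).
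\]
These functions depend only on the law of $Y$ given $(V,X)$.

\begin{theorem}[A formula for the compliance rate]\label{t:formula}
Let $(p,F_0,F_1)$ be a representation in which the first component of $\beta_X$ is one-to-one and $\beta_1\ne0$ almost everywhere. Suppose that $F_d(\cdot|x_0)$ has a density $f_d$ and a finite third absolute moment, for $d=0,1$. Then the $M_j$ exist almost everywhere and, with $0/0=0$,
\begin{equation}\label{e:formula}
p(x_0)=\frac12\int\sqrt{M_0^2+4H^3/K}\;dy,\qquad
f_d=\frac{\sqrt{M_0^2+4H^3/K}+(2d-1)M_0}{2p(x_0)}.
\end{equation}
\end{theorem}

The CRESTE is the difference of the expected shortfalls of $f_1$ and $f_0$. Deleting the nonnegative term $4H^3/K$ from the first formula leaves the total variation distance between the ITT distributions, which is the lower bound of \citet{Ura18}.

\section{Examples}\label{s:ex}

\paragraph{A Wald ratio at every level.}
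Fix $p\in(0,1)$ and take $A_+=\sqrt{1+t^2}$, $A_-=p\sqrt{1+t^2}$, $m=0$, $z(x)=x>1$ and $\varepsilon=1$. This is the quartic pair with $q=(1+p^2)(1+t^2)/2$ and $\sqrt\Delta=(1-p^2)(1+t^2)/2$. Here $c_+/c_-=p$, and $\sqrt2\,T_\pm$ has Student's $t_2$ law. The quantile functions are
\[
Q_u\{F_d(\cdot|x)\}=\frac{(2u-1)x+(2d-1)}{2\sqrt{u(1-u)}},\qquad
Q_u\{R_v(\cdot|x)\}=\frac{(2u-1)x+(2v-1)p}{2\sqrt{u(1-u)}}.
\]
Inverting them gives $F_0-F_1=x/(x^2+y^2)$ and $R_0-R_1=px/(x^2+y^2)$, a direct check of \eqref{e:rel}. The CRESTE is $2\alpha^{-1}\arcsin\sqrt\alpha$, and the ITT effect is $p$ times this at every level.

Replacing $A_+$ by $(p/\tilde p)\sqrt{1+t^2}$ gives a separated representation of the same ITT distributions for every $\tilde p\in[p,1)$. All these laws have finite moments of every order below two. The variance condition in Theorems~\ref{t:class} and~\ref{t:id} is therefore sharp.

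\paragraph{Oscillating slopes.}
Let $W$ be standard normal, $|x|<1$ and $p=1/2$. Give compliers the outcomes $Y_d=W+4\pi d+x\sin W$, and non-compliers the outcome $W+2\pi+x\sin W$. Then $R_v(\cdot|x)$ is the law of $W'+2\pi v+x\sin W'$, where $W'$ is an equal mixture of $W$ and $W+2\pi$. Both regressions are linear, and case (ii) of Theorem~\ref{t:itt} holds.

\paragraph{A location-scale model.}
Let compliers have $Y_d=m(x)+\delta d+z(x)W$. Here $\delta\ne0$, $m$ and $z>0$ are affine, $z$ is nonconstant, and $W$ has a fixed continuous law with finite variance. For any $p$ and $N$, the function $R_0-R_1$ divided by its integral is the density of $m(x)+z(x)W+\delta U$, with $U$ uniform and independent of $W$. The variance of this density is $z(x)^2\mathrm{var}(W)+\delta^2/12$. This quadratic is determined by its values on $\cX$, and its minimum over $\R^k$ is $\delta^2/12$. The mean ITT effect $p(x)\delta$ then gives the sign of $\delta$ and the function $p$. This is an elementary instance of Theorem~\ref{t:id}.

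\section{Discussion}

The CRESTE model places no restriction on non-compliers, but it does restrict the ITT distributions. Outside the cases listed in Theorem~\ref{t:itt}, a linear ITT fit and a linear complier fit cannot both be exact. An ITT analysis that accompanies a heteroscedastic CRESTE analysis should thus be read as an approximation, with inference that allows for misspecification. When $D$ is recorded, the observed first stage must agree with \eqref{e:formula}, which gives an overidentifying restriction.

Our results concern population distributions and rest on exact linearity over an interval of levels. They do not measure the size of the misspecification, and they provide no estimation theory for \eqref{e:formula}, which involves third derivatives in a covariate. They do not cover a model imposed at finitely many levels, or designs with only discrete covariates, such as the job training analysis in \citet{WTH23}. Remark~\ref{r:p} shows that further solutions appear when the levels are restricted and the compliance rate varies. We have not classified those.

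\appendix
\section{Propositions}\label{a:props}

\begin{prop}\label{p:quartic}
For every quartic pair, $c_-F_1^--c_+F_1^+=c_-F_0^--c_+F_0^+$, and this measure has a positive density on $\R$. In particular $c_+<c_-$.
\end{prop}

\begin{proof}
We may take $m=0$ and $\varepsilon=1$. Fix $y$ and $z=z(x)$. The maps
\[
zt+A_+(t)>zt+A_-(t)>zt-A_-(t)>zt-A_+(t)
\]
are increasing bijections of $\R$, so they take the value $y$ at points $t_1<t_2<t_3<t_4$, in this order. These points are the roots of the quartic $g(t)=P(y-zt,t)$, where
\[
P(a,t)=(a^2-q)^2-\Delta=(a^2-A_+^2)(a^2-A_-^2).
\]
At a root with $y-zt=sA_\pm(t)$, $s\in\{-1,1\}$, we have $|g'|=4A_\pm\sqrt\Delta\,(z+sA_\pm')$. By a change of variables, the densities at $y$ of $c_+F_1^+$, $c_-F_1^-$, $c_-F_0^-$ and $c_+F_0^+$ are $w_j=4/|g'(t_j)|$ for $j=1,2,3,4$. The signs of $g'(t_j)$ alternate and $\sum_j1/g'(t_j)=0$. Hence $w_2-w_1=w_3-w_4$. Finally,
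\[
\frac{w_2}{w_1}=\frac{(t_3-t_1)(t_4-t_1)}{(t_3-t_2)(t_4-t_2)}>1.\qedhere
\]
\end{proof}

\begin{prop}\label{p:loc}
Let a CRESTE model have continuous, strictly increasing quantile functions and satisfy (i) of Theorem~\ref{t:itt}. If $p$ is constant and $N=(1-p)(F_0+F_1)/2$, then the ITT regression is linear, with $\tilde\beta_X=\beta_X$.
\end{prop}

\begin{proof}
Each $R_v$ is a mixture of $F_0$ and $F_1$ with weights free of $x$. If $\beta_1(u)=0$, the common $u$-quantile of $F_0$ and $F_1$ is also that of $R_v$. Otherwise $u$ lies in a component $(u',u'')$ of $\{\beta_1\ne0\}$, on which $\beta_X$ equals a constant $b$. Consider the interval between the common quantiles at $u'$ and $u''$, read as $-\infty$ at level $0$ and $+\infty$ at level $1$. Both $F_d(\cdot|x)$ put mass $u'$ below this interval, and their restrictions to it are translates by $x^\top b$ of measures free of $x$. The same is then true of $R_v(\cdot|x)$. So $Q_u\{R_v(\cdot|x)\}-x^\top b$ is free of $x$.
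\end{proof}

\section{Proof of Theorems \ref{t:class}--\ref{t:formula}}

We move the origin to a point of $\cX$, namely $x_0$ when one is specified. This applies one invertible linear map to all coefficient vectors and affects none of the statements. A law written without its conditioning argument is taken at $x=0$, and points of $\R^{1+k}$ are written $(a,b)$. Four lemmas are needed, and they are proved in Appendix~\ref{a:lemmas}.

\begin{lemma}\label{l:lip}
Suppose that $Q_u\{G(\cdot|x)\}=a(u)+x^\top b(u)$ on $\cX$ for $u$ in some set of levels. Then there is a Lipschitz function $\phi:\R\to\R^k$ with $b(u)=\phi\{a(u)\}$ on that set.
\end{lemma}

The other lemmas share the following setting. The conditional laws $G_1,\dots,G_4$ have finite means, and $\sum_js_jG_j(\cdot|x)=0$ on $\cX$ for nonzero constants $s_j$. The interval $I'$ is relatively open in $[0,1]$, and each $S_u\{G_j(\cdot|x)\}$ is affine in $x$ for $u\in I'\cap(0,1)$. The open interval $J\subset\R$ satisfies $G_j(y)\in I'$ for all $y\in J$ and all $j$.

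Let $\phi_j$ be given by Lemma~\ref{l:lip}, and let $\lambda_j$ be the restriction of $s_jG_j$ to $J$. Let $\sigma$ be the sum over $j$ of the images of $\lambda_j$ under $a\mapsto(a,\phi_j(a))$. For a polynomial $\psi(a,b)$, define the locally finite signed measure
\[
\cM[\psi](da)=\sum_{j=1}^4\psi\{a,\phi_j(a)\}\,\lambda_j(da)\qquad\text{on }J.
\]

\begin{lemma}\label{l:trace}
If $\deg\psi\le2$, then $\cM[\psi]=0$. If $\deg\psi\le n$ with $n\ge3$, then $\cM[\psi]$ has a density that is a polynomial of degree at most $n-3$.
\end{lemma}

\begin{lemma}\label{l:abel}
Suppose that $\sigma\ne0$. Then there are a unit vector $e\in\R^k$, an affine map $\bar b:\R\to\R^k$, a constant $c\ne0$, and a real polynomial $P(a,t)=t^4+\cdots$ of total degree four, such that on $J$
\[
\phi_j(a)=\bar b(a)+t_j(a)e,\qquad \lambda_j(da)=\frac{c\,da}{P_t\{a,t_j(a)\}}.
\]
Here $t_1(a),\dots,t_4(a)$ are the roots of $P(a,\cdot)$, and they are real and distinct for every $a\in J$.
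\end{lemma}

In the last lemma, $(G_j)=(R_1,R_0,F_1,F_0)$ and $(s_j)=(1,-1,-p,p)$ with $p$ constant, and both pairs satisfy \eqref{e:es} on $I'\cap(0,1)$. We write $\tilde\phi_d$ and $\phi^c_d$ for the functions that Lemma~\ref{l:lip} attaches to $R_d$ and $F_d$. Under (C2), $R_0$ and $R_1$ are continuous and have the same support $\mathcal S$ as $N$. So $\chi=R_1^{-1}\circ R_0$ is an increasing homeomorphism of the interior of $\mathcal S$. The points that it moves form the open set $\{F_0\ne F_1\}=\{R_0\ne R_1\}$. Each component $E$ of this set is invariant, and every two-sided orbit in $E$ tends to the two endpoints of $E$.

\begin{lemma}\label{l:rigid}
Assume (C2) and $\sigma=0$.
\begin{itemize}
\item[(a)] On $\mathcal S\cap J$, the functions $\tilde\phi_0$ and $\tilde\phi_1$ have a common value $\phi$. Moreover, $\phi\{\chi(y)\}=\phi(y)$ whenever $y$ and $\chi(y)$ lie in $J$.
\item[(b)] Let $J=(-\infty,y^*)$ with $y^*\le\infty$, and suppose that $\phi$ is constant on $E\cap J$ for every component $E$. Then $\beta_X$ is constant on every subinterval of $(0,\max_dF_d(y^*))$ on which $\beta_1$ has no zero.
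\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{t:class}}

\begin{proof}
Alternative (a) implies \eqref{e:rel} by projection, and (b) implies it by Proposition~\ref{p:quartic}. In (b) the four coefficient measures lie on disjoint curves, so (a) fails.

Now assume \eqref{e:rel}. The area between two distribution functions equals the area between their quantile functions. Hence
\begin{equation}\label{e:w1}
\int|F_1(y|x)-F_0(y|x)|\,dy=\int_0^1|\beta_1(u)|\,du\in(0,\infty)
\end{equation}
is free of $x$. The corresponding integral for $\tilde F$ is also free of $x$, so $r$ is constant.

Take $(G_j)=(\tilde F_1,\tilde F_0,F_1,F_0)$, $(s_j)=(1,-1,-r,r)$, $I'=[0,1]$ and $J=\R$. Then $\sigma=0$ is statement (a). Suppose that $\sigma\neq0$ and apply Lemma~\ref{l:abel}. Each $G_j$ has a positive density, so $u\mapsto Q_u(G_j)$ maps $(0,1)$ onto $\R$. Call $\{1,2\}$ and $\{3,4\}$ the partner pairs. Partners $i,j$ have the same slope at each level:
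\[
\phi_i\{Q_u(G_i)\}=\phi_j\{Q_u(G_j)\}.
\]
Their graphs are disjoint, so $Q_u(G_i)\ne Q_u(G_j)$. It follows that the linear part of $\bar b$ is parallel to $e$. After adding a multiple of $a$ to $t$, we may assume that $\bar b$ is constant. The conclusions of Lemma~\ref{l:abel} are preserved, and partners now satisfy
\begin{equation}\label{e:partner}
t_i\{Q_u(G_i)\}=t_j\{Q_u(G_j)\},\qquad 0<u<1.
\end{equation}

\emph{Step 1: the asymptotic slopes are distinct and nonzero.} We use Rellich's theorem: if a monic polynomial has only real roots, and its coefficients are real analytic in one real parameter, then its roots can be labelled so as to be real analytic in that parameter \citep{AKLM98}. The polynomial $s^4P(1/s,\tau/s)$ is monic in $\tau$. Its roots $s\,t_j(1/s)$ are real for $s\ne0$, so its roots at $s=0$ are real as well. Hence, for large positive $a$,
\[
t_j(a)=\tau_ja+O(1),
\]
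where $\tau_1,\dots,\tau_4$ are the roots at $s=0$. The same holds for large negative $a$, with the $\tau_j$ permuted.

If $\tau_i=\tau_j$ for some $i\ne j$, then $P_t\{a,t_j(a)\}=\prod_{l\ne j}(t_j-t_l)=O(a^2)$ as $a\to\infty$, and $G_j$ has no mean. So the $\tau_j$ are distinct. Each $G_j$ then has a density of exact order $a^{-3}$ at $+\infty$, and $Q_u(G_j)$ is of exact order $(1-u)^{-1/2}$ as $u\to1$. By \eqref{e:partner}, $\tau_j=0$ would force $\tau_i=0$ for the partner $i$. Thus all $\tau_j$ are nonzero. In particular, the coefficient $\kappa=\prod_j\tau_j$ of $a^4$ in $P$ is nonzero, and $|t_j(a)|\to\infty$ as $|a|\to\infty$.

\emph{Step 2: each $t_j$ is a monotone bijection.} By \eqref{e:partner}, partners have the same range. One of them lies strictly below the other, so this range has neither a largest nor a smallest element. The infinite limits of $t_j$ at the two ends therefore have opposite signs, and $t_j$ is onto $\R$. Each line $t=\text{constant}$ thus meets each of the four disjoint graphs. Since $P(\cdot,t)$ has degree four, it meets each exactly once, at a simple root $a_j(t)$.

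So the $t_j$ are monotone bijections with smooth inverses $a_j$. Their graphs are disjoint, so they all have the same direction. Replacing $(e,t)$ by $(-e,-t)$ if necessary, we take them to be increasing.

\emph{Step 3: the quartic is symmetric.} The image of $\lambda_j$ under $t_j$ has density
\begin{equation}\label{e:tdens}
\frac{c\,a_j'(t)}{P_t\{a_j(t),t\}}=-\frac{c}{P_a\{a_j(t),t\}}.
\end{equation}
By \eqref{e:partner} and $s_1=-s_2$, we have $P_a(a_1,t)+P_a(a_2,t)=0$. Substituting $P=\kappa\prod_l(a-a_l)$ gives
\[
\kappa(a_1-a_2)^2(a_1+a_2-a_3-a_4)=0.
\]
The two partner pairs therefore have the same midpoint $\frac14\sum_la_l(t)$. The coefficient of $a^3$ in $P$ has degree at most one in $t$, so this midpoint equals $m_0+z_0t$ for constants $m_0,z_0$. In the variable $a'=a-m_0-z_0t$, one pair of roots is $\pm A_+(t)$ and the other is $\pm A_-(t)$, with $A_+>A_->0$. Hence
\[
P/\kappa=(a'^2-q)^2-\Delta,\qquad q=\tfrac12(A_+^2+A_-^2),\qquad \Delta=\tfrac14(A_+^2-A_-^2)^2.
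\]
The functions $q$, $\Delta$ and $q^2-\Delta=A_+^2A_-^2$ are positive polynomials of degrees at most $2$, $4$ and $4$. As $t\to\infty$, the ratios $a_l(t)/t$ have the four distinct limits $1/\tau_l$. So $A_+/t$ and $A_-/t$ have distinct positive limits, and the three degrees are exact.

\emph{Step 4: the models have the form \eqref{e:quartic}.} By \eqref{e:tdens}, in the model whose roots are $A_\pm$ and $-A_\pm$, the density of $t$ is proportional to $1/(A_\pm\sqrt\Delta)$. Put $m(x)=m_0+x^\top\bar b$ and $z(x)=z_0+x^\top e$. The quantiles of its two arms at $x$ are $m(x)+z(x)t+A_\pm(t)$ and $m(x)+z(x)t-A_\pm(t)$. Both are nondecreasing in $t$, so $z(x)\ge\sup_t|A_\pm'(t)|$. The inequality is strict because $\cX$ is open and $e\ne0$.

At the adjacent roots $A_+$ and $A_-$, the derivative $P_a$ has opposite signs, and so do the corresponding $s_j$. By our choice of $(s_j)$, these two roots belong to the same arm $d$ of the two models. The models thus share the sign $\varepsilon$ and form a quartic pair. Proposition~\ref{p:quartic} gives the value of $r$.
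\end{proof}

\subsection{Proof of Theorem \ref{t:itt}}

\begin{proof}
Apply Theorem~\ref{t:class} with $\tilde F=R$ and $r=p$. Then $p$ is constant, and $p<1$ by (C2). Alternative (b) gives (iii).

Under alternative (a), apply Lemma~\ref{l:rigid} with $J=\R$. The function $\phi$ is Lipschitz and is constant along the orbits of $\chi$. It is therefore constant on every component $E$ that has a finite endpoint. If $\phi$ is constant on every component, Lemma~\ref{l:rigid}(b) gives (i). Otherwise $E=\R$ and $\phi$ is nonconstant. Every orbit then tends to both $-\infty$ and $+\infty$, and (ii) follows from $\tilde\beta_X=\phi\circ R_0^{-1}$.

If both complier supports are bounded below, then $F_0(y)=F_1(y)=0$ for some $y$. This excludes (ii) and (iii). The three cases occur by Proposition~\ref{p:loc} (with normal outcomes, say), Section~\ref{s:ex} and Proposition~\ref{p:quartic}.
\end{proof}

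\subsection{Proof of Theorem \ref{t:band}}

\begin{proof}
For (a), take $I'=[0,\alpha_0)$ and $J=(-\infty,y^*)$. If $\sigma\ne0$, Lemma~\ref{l:abel} gives $F_0$ a positive density on all of $J$, contrary to assumption. So $\sigma=0$. Every component $E$ has a finite left endpoint. From any $y\in E\cap J$, the iterates of $\chi$ or of $\chi^{-1}$ decrease to that endpoint and stay in $J$. By Lemma~\ref{l:rigid}(a) and continuity, $\phi$ is constant on $E\cap J$. Now apply Lemma~\ref{l:rigid}(b).

For (b), take $I'=I$. By (C2), $y_0$ is interior to all four supports, and $\phi_d^c(y_0)=\beta_X(u_d)$. Choose an open interval $J\ni y_0$ on which the four distribution functions take values in $I$ and $\phi_0^c\ne\phi_1^c$. Suppose that $\sigma=0$. By Lemma~\ref{l:rigid}(a), the sum of the two complier terms of $\sigma$ is carried by the graph of $\phi$. These terms lie on disjoint graphs, and each $F_d$ charges every subinterval of $J$. So $\phi_0^c=\phi=\phi_1^c$ on $J$, a contradiction. Hence $\sigma\ne0$, and Lemma~\ref{l:abel} gives both conclusions.
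\end{proof}

\subsection{Proof of Theorem \ref{t:id}}

\begin{proof}
A separated model is non-null. For any second representation, Theorem~\ref{t:class} gives $\tilde\mu_1-\tilde\mu_0=r(\mu_1-\mu_0)$ with $r=p/\tilde p$ constant. The right side is a Jordan decomposition. Therefore
\[
\tilde\mu_d=r\mu_d+\nu,\qquad d=0,1,
\]
for a nonnegative measure $\nu$ of mass $1-r$. If $\nu=0$, the representations coincide. Otherwise $\tilde p>p$ and the second model is not separated.

For the last claim, let $\nu_0$ be the $a$-marginal of $\nu$. At $x_0$ we have $0\le R_d-\tilde p\tilde F_d=N-\tilde p\nu_0$, so $\nu_0\ll F_d$. By Lemma~\ref{l:lip}, $\tilde\mu_d$ is carried by a graph over the $a$-axis, and this graph also carries $\mu_d$ and $\nu$. Hence $\nu\ll\mu_d$ for $d=0,1$. Since $\mu_0$ and $\mu_1$ are mutually singular, $\nu=0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:formula}}

\begin{proof}
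By \eqref{e:mix} and \eqref{e:w1}, $\omega(0)(R_1-R_0)(\cdot|x)/\omega(x)=p(0)(F_1-F_0)(\cdot|x)$. Let $b_d$ be the first component of the function that Lemma~\ref{l:lip} attaches to $F_d$, and put $g_d=p(0)f_d$. Along the first coordinate axis, the bracket in the definition of $M_j$ is the difference, between $d=1$ and $d=0$, of
\[
\frac1{j!}\int\{y-a-x_1b_d(a)\}_+^j\,g_d(a)\,da,
\]
where $w_+^0=I(w\ge0)$. Since $|b_d(a)|\le C(1+|a|)$ and the third moments are finite, dominated convergence permits $j\le3$ differentiations at $x_1=0$. The result is $(-1)^j\int_{-\infty}^yb_d^jg_d\,da$. Hence $M_j=g_1b_1^j-g_0b_0^j$ almost everywhere. As in Prony's method for two atoms, expansion gives
\[
H=g_0g_1(b_1-b_0)^2,\qquad M_1M_2-M_0M_3=H(b_0+b_1),\qquad M_2^2-M_1M_3=Hb_0b_1,
\]
and so $K=H^2(b_1-b_0)^2$.

By the assumptions on $\beta_1$ and $\beta_X$, the projections of $\mu_0$ and $\mu_1$ on the intercept and the first slope are mutually singular. Thus $b_0\ne b_1$ almost everywhere on $\{g_0g_1>0\}$, and $H^3/K=g_0g_1$ almost everywhere. It follows that $M_0^2+4H^3/K=(g_0+g_1)^2$. Together with $M_0=g_1-g_0$, this proves \eqref{e:formula}.
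\end{proof}

\section{Proof of Lemmas \ref{l:lip}--\ref{l:rigid}}\label{a:lemmas}

\subsection{Proof of Lemma \ref{l:lip}}

\begin{proof}
Choose $L$ with $\{\|x\|\le1/L\}\subset\cX$. For $u<u'$, the quantity $a(u')-a(u)+x^\top\{b(u')-b(u)\}$ is nonnegative on this ball. So $\|b(u')-b(u)\|\le L\{a(u')-a(u)\}$, and $\phi$ is well defined and Lipschitz on the range of $a$. Extend each of its components to a Lipschitz function on $\R$.
\end{proof}

\subsection{Proof of Lemma \ref{l:trace}}

\begin{proof}
Let $\eta$ be smooth with support in $(y_-,y_+)$, where $y_\pm\in J$. Put $g(y)=\int(t-y)_+\eta(t)\,dt$. Then $g''=\eta$, and $g$ is affine to the left of the support of $\eta$ and zero to its right. Fix an affine function $\ell(b)=\xi_0+\xi^\top b$, and for small $\tau$ define
\[
\Phi_j(\tau)=\int_0^1g\bigl[Q_u\{G_j(\cdot|\tau\xi)\}+\tau\xi_0\bigr]\,du.
\]
By assumption, $\sum_js_j\Phi_j(\tau)=0$.

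Fix $j$ and write $a(u)=Q_u(G_j)$. If $0\in I'$, let $u_-=0$. Otherwise choose $u_-\in I'$ below $G_j(y_-)$, so that $a(u_-)\le y_-$. If $1\in I'$, let $u_+=1$. Otherwise choose $u_+\in I'$ above $G_j(y_+)$, so that $a(u_+)>y_+$. Quantiles are monotone in the level, and they are continuous in $x$ at levels in $I'\cap(0,1)$. For small $\tau$, the levels above $u_+$ therefore contribute nothing to $\Phi_j$, and the levels below $u_-$ stay where $g$ is affine. The contribution of the latter is affine in $\tau$, because $S_{u_-}$ is affine in $x$ when $u_->0$. What remains is
\[
\int_{u_-}^{u_+}g\bigl(a(u)+\tau\,\ell[\phi_j\{a(u)\}]\bigr)\,du.
\]
We may differentiate once under the integral, since $g'$ is bounded, $\phi_j$ is Lipschitz and $G_j$ has a mean. The integrands of all later derivatives vanish unless $a(u)$ lies in a bounded set that is independent of small $\tau$. Thus, for $n\ge2$,
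\[
0=\sum_js_j\Phi_j^{(n)}(0)=\int\eta^{(n-2)}\,d\cM[\ell^n].
\]
The distributional derivative of order $n-2$ of $\cM[\ell^n]$ therefore vanishes on $J$. The powers $\ell^n$ span the polynomials in $b$ of degree at most $n$, which proves the lemma for $\psi$ free of $a$. The general case follows from $\cM[a^i\psi]=a^i\cM[\psi]$.
\end{proof}

\subsection{Proof of Lemma \ref{l:abel}}

\begin{proof}
A signed measure on $\R^k$ with at most $n$ support points is zero if it annihilates all polynomials of degree $n-1$ or less. To see this, test it against products of $n-1$ affine functions. We use this fact with $n=3$ and $n=4$.

Write $\lambda_j=w_j(a)\,da+\lambda_j^s$, where $\lambda_j^s$ is singular, and let $w_j^s$ be the density of $\lambda_j^s$ with respect to $\rho=\sum_i|\lambda_i^s|$. By Lemma~\ref{l:trace}, no $\cM[\psi]$ has a singular part. Hence
\begin{equation}\label{e:sing}
\sum_jw_j^s(a)\,\delta_{\phi_j(a)}=0\qquad\text{for $\rho$-almost every }a.
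\end{equation}
So $\sigma(da,db)=da\,\sigma_a(db)$, where $\sigma_a=\sum_jw_j(a)\delta_{\phi_j(a)}$.

By Lemma~\ref{l:trace}, for almost every $a$ the measure $\sigma_a$ annihilates quadratics, and the cubic form $C(\xi)=\int(\xi^\top b)^3\sigma_a(db)$ does not depend on $a$. If $C=0$, then $\sigma=0$. So $C\ne0$, and for almost every $a$ the measure $\sigma_a$ is nonzero and has exactly four atoms.

These atoms are collinear. Otherwise, label them so that $b_4$ is off the line through $b_1$ and $b_2$. Take one affine function vanishing at $b_1,b_2$ and another vanishing at $b_3$, both nonzero at $b_4$. Their product shows that $b_4$ has no mass, a contradiction.

Put $\bar b=\frac14\sum_j\phi_j$. For almost every $a$, we can now write $\phi_j(a)=\bar b(a)+t_j(a)e(a)$ with $\|e(a)\|=1$ and $\sum_jt_j=0$. Since $\sigma_a$ annihilates quadratics, it is a multiple of the third divided difference:
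\[
w_j=\frac{c(a)}{\prod_{i\ne j}(t_j-t_i)},\qquad \sum_jw_jt_j^{\,n+3}=c(a)\,h_n(t_1,\dots,t_4),\quad n\ge0,
\]
where $h_n$ is the complete homogeneous symmetric polynomial of degree $n$. In particular, $C(\xi)=c(a)\{\xi^\top e(a)\}^3$. After choosing the sign of $e(a)$, both $e$ and $c$ are therefore constant. Since $h_1=0$,
\[
\int(\xi^\top b)^4\sigma_a(db)=4c\,(\xi^\top e)^3\,\xi^\top\bar b(a).
\]
The left side is affine in $a$ by Lemma~\ref{l:trace}. Letting $\xi$ run through a basis with $\xi^\top e\ne0$ shows that $\bar b$ is affine. By continuity, $\phi_j=\bar b+t_je$ on all of $J$, with $t_j=e^\top(\phi_j-\bar b)$ Lipschitz.

Apply Lemma~\ref{l:trace} to $\psi=[e^\top\{b-\bar b(a)\}]^{n+3}$. It shows that $h_n\{t_1(a),\dots,t_4(a)\}$ is a polynomial in $a$ of degree at most $n$. The elementary symmetric polynomials $\mathsf e_n$ satisfy $\sum_{i=0}^n(-1)^i\mathsf e_ih_{n-i}=0$ for $n\ge1$, so by induction they have the same property. Hence $P(a,t)=\prod_j\{t-t_j(a)\}$ is a polynomial of total degree four, and $w_j=c/P_t(a,t_j)$.

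Suppose that $t_i(a^*)=t_j(a^*)$ for some $a^*\in J$ and $i\ne j$. By the Lipschitz property, $|w_j(a)|\ge C'/|a-a^*|$ almost everywhere near $a^*$ for some $C'>0$, which is not integrable. So the roots are distinct throughout $J$, and \eqref{e:sing} gives $\lambda_j^s=0$.
\end{proof}

\subsection{Proof of Lemma \ref{l:rigid}}

\begin{proof}
For (a), let $B=\{a\in J:\tilde\phi_0(a)\ne\tilde\phi_1(a)\}$, and let $\Gamma$ be the graph of $\tilde\phi_1$ over $B$. The term of $\sigma$ that comes from $R_0$ gives $\Gamma$ no mass, so
\[
0=\sigma(\Gamma)\ge R_1(B)-pF_1(B)=N(B).
\]
Since $B$ is open, it does not meet $\mathcal S$. If $y,\chi(y)\in J$ and $u=R_0(y)=R_1\{\chi(y)\}$, then $\tilde\phi_0(y)=\tilde\beta_X(u)=\tilde\phi_1\{\chi(y)\}$.

For (b), let $b_E$ be the value of $\phi$ on $E\cap J$. Fix $y\in E\cap J$ and choose $v$ with $R_v(y)>R_{1-v}(y)$. The functions $R_0$ and $R_1$ have the same limit at the left end of $E$. So every level between $R_{1-v}(y)$ and $R_v(y)$ equals $R_v(y')$ for some $y'\in E$ with $y'\le y$, and $\tilde\beta_X=b_E$ at that level.

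Let $\zeta(b)=\min\{1,\|b-b_E\|\}$ and integrate $I(a\le y)\zeta(b)$ against $\sigma$. Since $Q_u(G)\le y$ exactly when $u\le G(y)$, we obtain
\[
p\int_{F_0(y)}^{F_1(y)}\zeta\{\beta_X(u)\}\,du=\int_{R_0(y)}^{R_1(y)}\zeta\{\tilde\beta_X(u)\}\,du=0.
\]
The slope $\beta_X$ is continuous by (C2) and Lemma~\ref{l:lip}, and $F_0(y)\ne F_1(y)$. Thus $\beta_X\{F_d(y)\}=b_E$ whenever $0<F_d(y)<1$.

Finally, let $u$ range over a subinterval of $(0,F_d(y^*))$ on which $\beta_1$ has no zero. The points $y=Q_u(F_d)$ lie in $J$, form a connected set, and satisfy $F_d(y)=u\ne F_{1-d}(y)$. They therefore lie in a single component $E$, and $\beta_X(u)=b_E$ on the whole subinterval.
\end{proof}

\end{document}
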